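# The Price of Constraining a Smooth Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth operators approximate multiplication, change of measure and conditional expectation by operators that map a reproducing kernel Hilbert space into itself. It has been proposed to give them the structure of the exact operation by requiring that they be self-adjoint or positive. We determine the risk that each constraint leaves when data are unlimited. An exact formula holds for every bounded kernel, distribution and operation. In finite dimensions it gives the optimal value of the symmetric and the non-symmetric semidefinite Procrustes problems in the spectral norm.

The two constraints behave very differently. For Gaussian and Matérn kernels of bandwidth $\sigma$, self-adjointness biases every non-constant multiplication, and we find the leading term of the risk, of order $\sigma^2$. Positivity is free for regular densities and narrow Matérn kernels. For Gaussian kernels it costs $\exp(-(2\rho^2+o(1))/\sigma^2)$, where $\rho$ is the radius of the largest complex tube on which the Radon–Nikodým derivative is holomorphic with non-negative real part.

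## 1. Motivation

Multiplication by a real function is self-adjoint on $L^2$, and it is a positive operator exactly when the function is non-negative. Both properties are convex conditions on the operator, which makes them attractive for estimation.

A reproducing kernel Hilbert space (RKHS) is usually not closed under multiplication. Grünewälder, Gretton and Shawe-Taylor (2013) therefore approximate this and other operations by *smooth operators*, which map the RKHS into itself. They suggest positivity as a constraint for a change of measure, and self-adjointness as a proxy for being a multiplication. They also note that these constraints may imply less in an RKHS than in $L^2$.

We ask the opposite question: do the constraints demand too much? Suppose that an operation has the property in $L^2$. How well can it be approximated by smooth operators that have the property in the RKHS? We call the infimum of their risks the *price* of the constraint. No sample size, regulariser or algorithm can bring a constrained estimate below it.

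Our main result is an exact formula for the price in the natural, worst-case risk. A single complex test function always gives a lower bound, and we show that the supremum of these bounds is the price. We then evaluate the formula for standard kernels. For the change of measure from $N(0,I)$ to $N(m,I)$, with $m\neq0$, the outcome is as follows. The asymptotics are for bandwidth $\sigma\to0$.

| Kernel | Self-adjointness | Positivity |
|---|---|---|
| Matérn, Sobolev order $s>1$ | never free, order $\sigma^2$ | free iff $\sigma\lvert m\rvert\le 2\sin\frac{\pi}{2s}$ |
| Gaussian | never free, order $\sigma^2$ | never free, $\exp\big(-\frac{\pi^2+o(1)}{2\sigma^2\lvert m\rvert^2}\big)$ |

Unconstrained approximation is well understood (Mollenhauer & Koltai, 2020; Li et al., 2022), and exact self-adjointness of Koopman operators on function spaces is studied by Colbrook et al. (2026). Constrained approximation has mainly been studied for matrices. Khatri & Mitra (1976) decide when $SF=G$ has a Hermitian solution. Higham (1988) minimises the Frobenius norm of $SF-G$ over symmetric $F$, and Baghel, Gillis and Sharma (2022) treat the constraint $F+F^\top\succeq0$. Baddoo et al. (2023) use such problems to impose physical structure on learned operators.

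The Frobenius norm corresponds to the surrogate risk for smooth operators. The natural risk is a spectral norm, for which we know of no earlier formula, even for matrices. The distinction matters: we show that the constrained surrogate minimiser can miss the price by an arbitrarily large factor.

Our formula resembles the distance formula of Arveson (1975), in that rank-one functionals suffice to compute a distance. The rank-one splitting in its proof adapts an idea from Rantzer's (1996) proof of the Kalman–Yakubovich–Popov lemma, and is related to the fidelity formula of Fuchs & Caves (1995). For the Gaussian kernel we use the transform of Bargmann (1961). The main text needs only basic operator theory, and the longer proofs are in the supplement.

## 2. Constrained Smooth Operators

### 2.1. Risks and Prices

Let $k$ be a bounded measurable kernel on $X$ with a separable real RKHS $\mathcal H$, and let $\mathbb P$ be a probability measure on $X$. An *operation* is a map $\mathbf G:\mathcal H\to L^2(\mathbb P)$ of the form

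$$(\mathbf Gh)(x)=\langle h,\mathbf X(x)\rangle_k,\qquad \mathbb E\|\mathbf X(x)\|_k^2<\infty .$$

Multiplication by $f\in L^2(\mathbb P)$ has $\mathbf X(x)=f(x)k(x,\cdot)$. A change of measure is multiplication by a Radon–Nikodým derivative $r$. Compositions and conditional expectations also have this form.

A *smooth operator* is a Hilbert–Schmidt operator $\mathbf F$ on $\mathcal H$. With $\mathbf S:\mathcal H\to L^2(\mathbb P)$ the inclusion, its natural and surrogate risks are

$$\mathcal E[\mathbf F]=\sup_{\|h\|_k\le1}\mathbb E\big((\mathbf Fh)(x)-(\mathbf Gh)(x)\big)^2=\|\mathbf{SF}-\mathbf G\|_{op}^2,$$

$$\mathcal E_s[\mathbf F]=\mathbb E\|\mathbf F^*k(x,\cdot)-\mathbf X(x)\|_k^2=\|\mathbf{SF}-\mathbf G\|_{HS}^2 .$$

We call $\mathbf F$ *positive* if $\langle\mathbf Fh,h\rangle_k\ge0$ for all $h$. The space is real, so this does not imply self-adjointness. The two prices are

$$\mathcal E_{sa}=\inf_{\mathbf F=\mathbf F^*}\mathcal E[\mathbf F],\qquad \mathcal E_+=\inf_{\mathbf F\text{ positive}}\mathcal E[\mathbf F].$$

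Without a constraint the infimum is $\mathcal E_0=\|(\mathbf I-\mathbf\Pi)\mathbf G\|_{op}^2$, where $\mathbf\Pi$ projects onto the closure of $\mathcal H$ in $L^2(\mathbb P)$. It vanishes when $\mathcal H$ is dense.

Admitting all bounded operators does not change the prices. Indeed, let $\mathbf Q_n$ be finite-rank orthogonal projections increasing to the identity. Then $\mathbf Q_n\mathbf F\mathbf Q_n$ inherits either constraint from $\mathbf F$. Moreover $\mathbf S\mathbf Q_n\mathbf F\mathbf Q_n\to\mathbf{SF}$ in Hilbert–Schmidt norm, because $\mathbf S$ is Hilbert–Schmidt.

### 2.2. An Exact Formula

Let $\mathbf T=\mathbf{SS}^*$ be the integral operator of $k$, and put $\mathbf M=\mathbf{GS}^*$. For a multiplication, $\mathbf M$ is the integral operator of $f(x)k(x,x')$. We extend operators linearly to complex functions and write $t_-=\max\{-t,0\}$.

For complex $u\in L^2(\mathbb P)$ and $h=\mathbf S^*u$ we have

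$$\langle(\mathbf{SF}-\mathbf G)h,u\rangle=\langle\mathbf Fh,h\rangle_k-\langle\mathbf Mu,u\rangle,\qquad \|h\|_k^2=\langle\mathbf Tu,u\rangle. \tag{1}$$

A self-adjoint $\mathbf F$ cannot cancel the imaginary part of $\langle\mathbf Mu,u\rangle$, and a positive $\mathbf F$ cannot cancel a negative real part. Apart from $\mathcal E_0$, these are the only obstructions.

**Theorem 2.1** (Proof in Supp. A.1)**.** *For every $k$, $\mathbb P$ and $\mathbf G$ as above,*

$$\mathcal E_{sa}=\max\Big\{\mathcal E_0,\ \sup_u\frac{(\operatorname{Im}\langle\mathbf Mu,u\rangle)^2}{\|u\|^2\langle\mathbf Tu,u\rangle}\Big\},\qquad \mathcal E_+=\max\Big\{\mathcal E_0,\ \sup_u\frac{(\operatorname{Re}\langle\mathbf Mu,u\rangle)_-^2}{\|u\|^2\langle\mathbf Tu,u\rangle}\Big\},$$

*where $u$ ranges over the complex functions in $L^2(\mathbb P)$ with $\mathbf Tu\ne0$. With $\mathbf R_\lambda=(\mathbf T+\lambda\mathbf I)^{-1/2}$, the two suprema equal*

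$$\sup_{\lambda>0}\lambda\|\mathbf R_\lambda(\mathbf M-\mathbf M^*)\mathbf R_\lambda\|_{op}^2\qquad\text{and}\qquad\sup_{\lambda>0}\lambda\big\|\big(\mathbf R_\lambda(\mathbf M+\mathbf M^*)\mathbf R_\lambda\big)_-\big\|_{op}^2 .$$

An optimisation over operators has thus become a search over one scalar. The proof uses only that $\mathbf S$ and $\mathbf G$ are compact, so it also covers arbitrary rectangular matrices.

### 2.3. When Is a Constraint Free?

Setting the suprema to zero gives the following.

**Corollary 2.2.** *Let $\mathcal H$ be dense in $L^2(\mathbb P)$. Then $\mathcal E_{sa}=0$ iff $\mathbf M=\mathbf M^*$, and $\mathcal E_+=0$ iff $\mathbf M+\mathbf M^*\succeq0$. In particular, for multiplication by $f$:*

1. *self-adjointness is free iff $(f(x)-f(x'))k(x,x')=0$ for almost all $(x,x')$;*
2. *positivity is free iff the integral operator of $(f(x)+f(x'))k(x,x')$ is positive semidefinite.*

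If $k$ has no zeros, self-adjoint estimates are therefore inconsistent for every non-constant $f$. Similarly, the conditional expectation of a reversible Markov chain has self-adjoint approximations of vanishing risk only if it commutes with $\mathbf T$.

Positivity acts as a hidden smoothness constraint. Let $k$ and $r\ge0$ be continuous, let $\mathbb P$ have full support, and put $\varphi=(1-r)/(1+r)$. The second condition, with $f=r$, says that $(1-\varphi(x)\varphi(x'))k(x,x')$ is a kernel. This is the classical criterion for multiplication by $\varphi$ to be a contraction of $\mathcal H$ (Paulsen & Raghupathi, 2016).

Grünewälder et al. (2013) mention a third constraint: $\mathbf Fh\ge0$ whenever $h\ge0$. It is free if $\mathbf G$ has this property, $X$ is compact, $k$ is universal and $\mathbf X$ is continuous. Take $\mathbf Fh=\sum_i(\mathbf Gh)(x_i)\psi_i$, where the non-negative $\psi_i\in\mathcal H$ approximate a fine partition of unity around the points $x_i$.

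### 2.4. The Surrogate Risk

Suppose that $\mathbf S$ is injective with dense range and that $f$ is bounded. Let $(\tau_i,e_i)$ be the eigenpairs of $\mathbf T$, and put $f_{ij}=\langle fe_j,e_i\rangle$. In the basis $\sqrt{\tau_i}e_i$ of $\mathcal H$, the surrogate risk of multiplication is $\sum_{i,j}(\sqrt{\tau_i}F_{ij}-f_{ij}\sqrt{\tau_j})^2$. Minimising over each pair $F_{ij}=F_{ji}$ gives

$$(\mathbf F_s)_{ij}=\frac{2\sqrt{\tau_i\tau_j}}{\tau_i+\tau_j}f_{ij},\qquad \mathcal E_s[\mathbf F_s]=\frac12\sum_{i,j}\frac{(\tau_i-\tau_j)^2}{\tau_i+\tau_j}f_{ij}^2. \tag{2}$$

This is Higham's (1988) calculation. When $\operatorname{tr}\mathbf T=1$, the value is a quarter of the quantum Fisher information of $\mathbf T$ with respect to $f$ (Braunstein & Caves, 1994; Fujiwara & Imai, 2008).

Without constraints, both risks are minimised by making $\mathbf{SF}$ approach $\mathbf{\Pi G}$, so nothing is lost in the limit by using the surrogate. Under the constraint this fails.

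**Theorem 2.3** (Proof in Supp. A.2)**.** *For every $N\ge3$ there are a strictly positive definite kernel and a function $f$ on $N$ equally likely points such that*

$$\mathcal E[\mathbf F_s]\ge\tfrac1{10}(\log N-1)^2\,\mathcal E_{sa}>0 .$$

## 3. Multiplication and Change of Measure on $\mathbb R^d$

In this section $\mathbb P$ has a continuous density $p$ with

$$c_0e^{-C_0|x|^2}\le p(x)\le C_0e^{-c_0|x|^2} \tag{3}$$

for some $c_0,C_0>0$. Finite mixtures of non-degenerate Gaussians are examples. The kernel is $k_\sigma(x,x')=\sigma^{-d}\kappa((x-x')/\sigma)$, where $\int\kappa(z)e^{-i\xi\cdot z}dz=a(\xi)^2$ and

$$a(\xi)=e^{-|\xi|^2/4}\ \ \text{(Gaussian)}\qquad\text{or}\qquad a(\xi)=(1+|\xi|^2)^{-s/2},\ \ s>d/2\ \ \text{(Matérn)}.$$

With this normalisation the RKHS norm decreases to the $L^2(\mathbb R^d)$ norm as $\sigma\to0$. Since $a>0$, the RKHS is dense in $L^2(\mathbb P)$. Hence $\mathcal E_0=0$, and the whole price is due to the constraint.

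### 3.1. Self-Adjointness

**Theorem 3.1** (Proof in Supp. B.1)**.** *Let $f\in C^1(\mathbb R^d)$ satisfy $|\nabla f(x)|\le Ce^{C|x|}$ for some $C$. For multiplication by $f$ and either kernel,*

$$\lim_{\sigma\to0}\sigma^{-2}\mathcal E_{sa}=\sup_\xi|\nabla a(\xi)|^2\cdot\sup_x\,p(x)|\nabla f(x)|^2 .$$

*For the Gaussian kernel the first factor is $1/(2e)$. If $f\ge0$, the limit is unchanged when positivity is imposed as well.*

Further smoothness of $f$ or of the kernel therefore does not improve the order.

### 3.2. Positivity with Matérn Kernels

**Theorem 3.2** (Proof in Supp. B.2)**.** *Consider multiplication by $r>0$ and the Matérn kernel.*

1. *If $r\in C^{\lceil s\rceil}(\mathbb R^d)$ and $|\partial^\beta r|\le Cr$ for all $|\beta|\le\lceil s\rceil$, then $\mathcal E_+=0$ for all sufficiently small $\sigma$.*
2. *If $r(x)=ce^{m\cdot x}$ and $s>1$, then $\mathcal E_+=0$ iff $\sigma|m|\le2\sin\frac{\pi}{2s}$.*

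The threshold shrinks as the kernel becomes smoother. For the Gaussian kernel it disappears.

### 3.3. Positivity with Gaussian Kernels

Write $\Omega_\rho=\{x+iy\in\mathbb C^d:|y|<\rho\}$. Let $\rho(r)$ be the supremum of all $\rho$ such that $r$ agrees almost everywhere on $\mathbb R^d$ with a holomorphic function on $\Omega_\rho$ whose real part is non-negative. If there is no such $\rho$, put $\rho(r)=0$.

**Theorem 3.3** (Proof in Supp. B.3)**.** *Let $r\in L^2(\mathbb P)$ be non-negative and not almost everywhere constant. Then $\rho(r)<\infty$. For multiplication by $r$ and the Gaussian kernel, $\mathcal E_+>0$ at every bandwidth, and*

$$\lim_{\sigma\to0}\sigma^2\log\mathcal E_+=-2\rho(r)^2 .$$

No regularity of $r$ is assumed. The constraint is meant to express $r\ge0$ on $\mathbb R^d$, but in a Gaussian RKHS it asks for $\operatorname{Re}r\ge0$ on all of $\mathbb C^d$. The price measures how far one can move from $\mathbb R^d$ before this fails.

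For the shift from $N(0,I)$ to $N(m,I)$, the real part of $r(x+iy)$ has the sign of $\cos(m\cdot y)$. Thus $\rho(r)=\pi/(2|m|)$, which gives the entry in the table. The proof also shows that $\rho(r)>0$ forces $\log r$ to be Lipschitz with constant at most $\pi/(2\rho(r))$. A change of variance therefore has $\rho(r)=0$, although its Radon–Nikodým derivative is entire.

## 4. A Short Note on Estimation

The price can be reached from data. Let $\hat{\mathcal E}$ be the natural risk under the empirical measure of an i.i.d. sample $x_1,\dots,x_n$. Let $\mathbf F_n$ minimise $\hat{\mathcal E}[\mathbf F]+\lambda_n\|\mathbf F\|_{HS}^2$ under either constraint. Compressing $\mathbf F$ to the span of the $k(x_i,\cdot)$ and $\mathbf X(x_i)$ preserves the constraint and increases neither term, so this is a finite convex problem.

**Proposition 4.1.** *If $\mathbf X$ is bounded, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $\mathcal E[\mathbf F_n]$ converges in probability to the price.*

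*Proof.* Let $\mathbf\Sigma$ be the second-moment operator of $(k(x,\cdot),\mathbf X(x))\in\mathcal H\oplus\mathcal H$, and let $\hat{\mathbf\Sigma}$ be its empirical version. With $\mathbf B=[\mathbf F^*,-\mathbf I]$ we have $\mathcal E[\mathbf F]=\|\mathbf{B\Sigma B}^*\|_{op}$. Hence

$$|\hat{\mathcal E}[\mathbf F]-\mathcal E[\mathbf F]|\le(1+\|\mathbf F\|_{HS}^2)\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|_{HS}.$$

The last factor has second moment $O(1/n)$, so it is at most $\lambda_n$ with probability tending to one. On that event, $\mathcal E[\mathbf F_n]\le\mathcal E[\mathbf F]+2\lambda_n(1+\|\mathbf F\|_{HS}^2)$ for every feasible $\mathbf F$. □

## 5. Conclusion

We have computed the risk that self-adjointness and positivity impose on a smooth operator. Self-adjointness is a poor proxy for multiplication at any fixed bandwidth. Positivity alone can be free or exponentially cheap, but it carries a smoothness requirement that depends on the kernel.

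Two questions remain open. We have no exact formula for the natural risk when both constraints are imposed together. We also do not know the exponent in Theorem 3.3 when $\mathbb P$ has bounded support.

# SUPPLEMENTARY

## A. Section 2: Constrained Smooth Operators – Proofs

Inner products are linear in the first argument, and $\|\cdot\|_1$ is the trace norm.

### A.1. The Exact Formula

**Lemma A.1.** *Let $S$ and $Z$ be complex matrices of equal size such that $S^*Z$ is Hermitian. Then $Z=\sum_ju_jv_j^*$, where*

$$\sum_j\|u_j\|\|v_j\|\le\|Z\|_1,\qquad S^*u_j=t_jv_j,\qquad t_j\in\mathbb R .$$

*If $S^*Z\succeq0$, all $t_j$ are non-negative.*

*Proof.* The singular value decomposition gives $Z=UV^*$, where $V$ has independent columns and $\|U\|_{HS}^2=\|V\|_{HS}^2=\|Z\|_1$. By assumption $S^*UV^*=VU^*S$. Multiplying on the right by $V(V^*V)^{-1}$ shows that $S^*U=VA$ for a square matrix $A$.

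Now $S^*Z=VAV^*$ and $V$ is left invertible. Hence $A$ is Hermitian, and it is positive semidefinite if $S^*Z$ is. Write $A=W\operatorname{diag}(t_j)W^*$ with $W$ unitary, and take for $u_j$ and $v_j$ the columns of $UW$ and $VW$. The norm bound follows from the Cauchy–Schwarz inequality. □

*Proof of Theorem 2.1.* For either constraint, denote the claimed value of the price by $\gamma^2$.

**(a) Lower bound.** Complexification preserves operator norms. For complex $h$, the number $\langle\mathbf Fh,h\rangle_k$ is real if $\mathbf F$ is self-adjoint, and has non-negative real part if $\mathbf F$ is positive. By (1), $\mathcal E[\mathbf F]$ is at least the relevant supremum. It is also at least $\mathcal E_0$, because $(\mathbf I-\mathbf\Pi)\mathbf S=0$.

**(b) Positivity in finite dimensions.** We may optimise over the complex cone $\mathcal C=\{F:F+F^*\succeq0\}$. Indeed, taking the entrywise real part of $F$ preserves the constraint and does not increase the error.

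Let $\delta=\inf_{F\in\mathcal C}\|\mathbf SF-\mathbf G\|_{op}$. By the Hahn–Banach theorem there is a $Z$ with $\|Z\|_1\le1$ and

$$\operatorname{Re}\operatorname{tr}Z^*(\mathbf SF-\mathbf G)\ge\delta\qquad\text{for all }F\in\mathcal C .$$

Since $\mathcal C$ is a cone, $\operatorname{Re}\operatorname{tr}Z^*\mathbf SF\ge0$ on $\mathcal C$, and $\delta\le-\operatorname{Re}\operatorname{tr}Z^*\mathbf G$. The cone contains all skew-Hermitian matrices, so $\mathbf S^*Z$ is Hermitian. It contains all positive semidefinite matrices, so $\mathbf S^*Z\succeq0$. Lemma A.1 gives

$$\delta\le-\sum_j\operatorname{Re}\langle\mathbf Gv_j,u_j\rangle,\qquad\mathbf S^*u_j=t_jv_j,\quad t_j\ge0 .$$

If $t_j=0$, then $\mathbf\Pi u_j=0$, and so $|\langle\mathbf Gv_j,u_j\rangle|\le\mathcal E_0^{1/2}\|u_j\|\|v_j\|$. If $t_j>0$, then

$$-\operatorname{Re}\langle\mathbf Gv_j,u_j\rangle=-t_j^{-1}\operatorname{Re}\langle\mathbf Mu_j,u_j\rangle\le\gamma t_j^{-1}\|u_j\|\|\mathbf S^*u_j\|=\gamma\|u_j\|\|v_j\| .$$

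Summing gives $\delta\le\gamma$.

**(c) Self-adjointness in finite dimensions.** Replace $(F,\mathbf G)$ by $(iF,i\mathbf G)$, and repeat (b) with the cone of skew-Hermitian matrices. Now $\mathbf S^*Z$ is Hermitian and the $t_j$ may have either sign. Terms with $t_j=0$ are bounded as before. For the others,

$$|\operatorname{Re}\langle i\mathbf Gv_j,u_j\rangle|=|t_j|^{-1}|\operatorname{Im}\langle\mathbf Mu_j,u_j\rangle|\le\gamma\|u_j\|\|v_j\| .$$

**(d) Infinite dimensions.** Let $H_0\subset\mathcal H$ and $L_0\subset L^2(\mathbb P)$ be spanned by the first $n$ right and left singular vectors of $\mathbf S$, together with finite-dimensional subspaces of $\ker\mathbf S$ and $\ker\mathbf S^*$ respectively. Then $\mathbf SH_0\subset L_0$ and $\mathbf S^*L_0\subset H_0$.

Denote the orthogonal projections onto $H_0$ and $L_0$ by $\mathbf Q$ and $\mathbf P$. Since $\mathbf G$ is compact, we can choose the spaces so that $\|\mathbf G-\mathbf{PGQ}\|_{op}\le\epsilon$.

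For $u\in L_0$ we have $\langle\mathbf{PGQS}^*u,u\rangle=\langle\mathbf Mu,u\rangle$. If also $\mathbf S^*u=0$, then $\|\mathbf{QG}^*u\|\le\mathcal E_0^{1/2}\|u\|$. The value of the formula for the compressed problem is therefore at most $\gamma^2$. By (b) or (c), some feasible operator on $H_0$ has error at most $\gamma+\epsilon$ in that problem. Its extension by zero is feasible, has finite rank, and has risk at most $(\gamma+2\epsilon)^2$.

**(e) The one-parameter form.** For $\mathbf Tu\ne0$,

$$2\|u\|\langle\mathbf Tu,u\rangle^{1/2}=\min_{\lambda>0}\lambda^{-1/2}\langle(\mathbf T+\lambda\mathbf I)u,u\rangle .$$

Also $\langle(\mathbf M-\mathbf M^*)u,u\rangle=2i\operatorname{Im}\langle\mathbf Mu,u\rangle$ and $\langle(\mathbf M+\mathbf M^*)u,u\rangle=2\operatorname{Re}\langle\mathbf Mu,u\rangle$, and both vanish when $\mathbf Tu=0$. Exchange the suprema over $u$ and $\lambda$, and substitute $u=\mathbf R_\lambda v$. This leaves the Rayleigh quotients of the Hermitian operators $i\mathbf R_\lambda(\mathbf M-\mathbf M^*)\mathbf R_\lambda$ and $\mathbf R_\lambda(\mathbf M+\mathbf M^*)\mathbf R_\lambda$, which give the stated expressions. □

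### A.2. The Surrogate Minimiser

*Proof of Theorem 2.3.* Let $0<\epsilon<1$, $s_i=\epsilon^i$ and $S=\operatorname{diag}(s_1,\dots,s_N)$. Define a symmetric matrix by $A_{ii}=0$ and

$$A_{ij}=\frac1{|i-j|\max\{s_i,s_j\}}\qquad(i\ne j).$$

Use an orthonormal eigenbasis of $A$ to identify $\mathbb R^N$ with $L^2$ of $N$ equally likely points. Then $A$ is multiplication by a function $f$, and $S^2$ is the integral operator of a strictly positive definite kernel. In the bases of Section 2.4 we have $\tau_i=s_i^2$, $f_{ij}=A_{ij}$ and $\mathcal E[F]=\|SF-AS\|_{op}^2$. As $A$ and $S^2$ do not commute, $\mathcal E_{sa}>0$.

Let $\epsilon\to0$. For the feasible choice $F=A$, the matrix $SF-AS$ converges to the matrix with zero diagonal and entries $1/(j-i)$. Its norm is at most $\pi$ by Hilbert's inequality. Thus $\limsup\mathcal E_{sa}\le\pi^2<10$.

By (2), the entries of $S\mathbf F_s$ are at most $2\epsilon$ in absolute value. Meanwhile $AS$ converges to the strictly lower triangular matrix with entries $1/(i-j)$. Testing on the constant unit vector shows that the norm of this matrix is at least

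$$\frac1N\sum_{l=1}^{N-1}\frac{N-l}{l}\ge\log N-1 .$$

Any sufficiently small $\epsilon$ proves the claim. □

## B. Section 3: Multiplication and Change of Measure – Proofs

Norms and inner products of functions without subscripts now refer to $L^2(\mathbb R^d)$. The constants $c,C>0$ may change from line to line, but do not depend on $\sigma$.

Let $\mathbf D$ be the Fourier multiplier $a_\sigma(\xi)=a(\sigma\xi)$, and put $\mathbf K=\mathbf D^2$. The map $\mathbf D:L^2(\mathbb R^d)\to\mathcal H$ is unitary. A bounded operator $\mathbf A$ on real $L^2(\mathbb R^d)$ thus gives an operator $\mathbf F=\mathbf{DAD}^{-1}$ on $\mathcal H$ that satisfies the same constraints, and

$$\mathcal E[\mathbf F]=\|\sqrt p\,(\mathbf{DA}-f\mathbf D)\|_{op}^2. \tag{4}$$

With $w=pu$, the quantities in Theorem 2.1 become

$$\langle\mathbf Mu,u\rangle_{L^2(\mathbb P)}=\int f\,(\mathbf Kw)\,\bar w,\qquad\langle\mathbf Tu,u\rangle_{L^2(\mathbb P)}=\langle\mathbf Kw,w\rangle,\qquad\|u\|_{L^2(\mathbb P)}^2=\int\frac{|w|^2}{p}. \tag{5}$$

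Replacing $f$ by another function $q$ changes the square root of any natural risk by at most

$$k_\sigma(0,0)^{1/2}\,\|f-q\|_{L^2(\mathbb P)}. \tag{6}$$

### B.1. Self-Adjointness

*Proof of Theorem 3.1.* For both kernels $\mathbf Dv(x)=\int\nu(z)v(x-\sigma z)\,dz$, where $\nu$ is a Gaussian or a Bessel kernel. It lies in $L^1\cap L^2$ and is $O(e^{-|z|/2})$ at infinity.

**(a) Upper bound.** For small $\sigma$, the integral kernel of $\sqrt p\,\mathbf Df$ is square integrable, by (3) and the growth bound on $f$. In (4), let $\mathbf A$ be multiplication by $f1_{\{|x|\le n\}}$ and let $n\to\infty$. This gives

$$\mathcal E_{sa}^{1/2}\le\|\sqrt p\,(\mathbf Df-f\mathbf D)\|_{op}.$$

These operators $\mathbf A$ are also positive when $f\ge0$. Now

$$\sigma^{-1}(\mathbf Df-f\mathbf D)v(x)=-\nabla f(x)\cdot\int z\,\nu(z)v(x-\sigma z)\,dz+\int\nu(z)e_\sigma(x,z)v(x-\sigma z)\,dz,$$

where $e_\sigma(x,z)=\sigma^{-1}(f(x-\sigma z)-f(x))+z\cdot\nabla f(x)$. By Plancherel's theorem, the first integral is a vector field of norm at most $\sup|\nabla a|\,\|v\|$.

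Put $\omega_\sigma(z)=\sup_x\sqrt{p(x)}\,|e_\sigma(x,z)|$. For fixed $z$ this tends to zero, by (3), the growth bound and uniform continuity of $\nabla f$ on compact sets. For small $\sigma$ it is at most $C|z|e^{|z|/4}$. After multiplication by $\sqrt p$, the second term therefore has norm at most $\|v\|\int|\nu|\omega_\sigma=o(1)\|v\|$. Hence

$$\limsup_{\sigma\to0}\sigma^{-1}\mathcal E_{sa}^{1/2}\le\sup|\nabla a|\cdot\sup\sqrt p\,|\nabla f| .$$

**(b) Lower bound.** Take $w(x)=e^{i\xi\cdot x/\sigma}v(x)$ with real $v\in C_c^\infty$. Symmetrising under $(x,z)\mapsto(x-\sigma z,-z)$ gives

$$\operatorname{Im}\int f\,(\mathbf Kw)\,\bar w=-\frac12\iint\kappa(z)\sin(\xi\cdot z)\big(f(x)-f(x-\sigma z)\big)v(x)v(x-\sigma z)\,dx\,dz .$$

After division by $\sigma$, this converges to $a(\xi)\nabla a(\xi)\cdot\int v^2\nabla f$. Also $\langle\mathbf Kw,w\rangle\to a(\xi)^2\|v\|^2$. Theorem 2.1 and (5) yield

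$$\liminf_{\sigma\to0}\sigma^{-1}\mathcal E_{sa}^{1/2}\ge\frac{|\nabla a(\xi)\cdot\int v^2\nabla f|}{\|v\|\,\|v/\sqrt p\|}.$$

As $v$ concentrates at $x_0$, the right side tends to $\sqrt{p(x_0)}\,|\nabla a(\xi)\cdot\nabla f(x_0)|$. Since $a$ is radial, the supremum over $\xi$ and $x_0$ matches (a). For the Gaussian kernel, $|\nabla a|^2=\frac14|\xi|^2e^{-|\xi|^2/2}$ has maximum $1/(2e)$. □

### B.2. Positivity with Matérn Kernels

*Proof of Theorem 3.2.* **(a) Small bandwidths.** Put $N=\lceil s\rceil$ and $q=r/(1+\eta r)$, with $\eta>0$. The function $\phi(t)=t/(1+\eta t)$ satisfies $|t^j\phi^{(j)}(t)|\le j!\,\phi(t)$ for $t>0$. By the chain rule, $|\partial^\beta q|\le Cq$ for $|\beta|\le N$, uniformly in $\eta$. Moreover $q$ is bounded.

Write $\|h\|_{(t)}=\|(1-\sigma^2\Delta)^{t/2}h\|$, so that $\|h\|_{(s)}$ is the RKHS norm. There are constants $c_\alpha>0$ with $\|h\|_{(N)}^2=\sum_{|\alpha|\le N}c_\alpha\sigma^{2|\alpha|}\|\partial^\alpha h\|^2$. In the Leibniz expansion of $\langle qh,h\rangle_{(N)}$, each term in which $q$ is differentiated carries a spare factor $\sigma$. For $\sigma\le1$, the Cauchy–Schwarz inequality gives

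$$\langle qh,h\rangle_{(N)}\ge(1-C\sigma)\sum_{|\alpha|\le N}c_\alpha\sigma^{2|\alpha|}\int q\,|\partial^\alpha h|^2 .$$

This is non-negative for $\sigma$ below a threshold that does not depend on $\eta$.

For such $\sigma$ and all $t\ge0$, multiplication by $e^{-tq}$ is a contraction for $\|\cdot\|_{(N)}$ and for $\|\cdot\|_{(0)}$. By complex interpolation it is a contraction of $\mathcal H$, and multiplication by $q$ is bounded on $\mathcal H$. Differentiating at $t=0$ shows that multiplication by $q$ is positive on $\mathcal H$. By (6), its risk tends to zero as $\eta\to0$.

**(b) The threshold.** For $r(x)=ce^{m\cdot x}$,

$$r(x)+r(x')=2\sqrt{r(x)r(x')}\,\cosh\big(m\cdot(x-x')/2\big).$$

All functions involved are continuous and $p>0$. By Corollary 2.2, $\mathcal E_+=0$ iff $z\mapsto\cosh(b\cdot z)\kappa(z)$ is positive definite, where $b=\sigma m/2$.

The function $\kappa$ decays like $e^{-|z|}$ up to a power of $|z|$. For $|b|<1$ the product is therefore integrable, with Fourier transform

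$$\operatorname{Re}\big(1-|b|^2+|\xi|^2+2i\,b\cdot\xi\big)^{-s}.$$

As $\xi$ varies, the argument of the bracket fills the interval $[-\arcsin|b|,\arcsin|b|]$. The transform is thus non-negative iff $s\arcsin|b|\le\pi/2$, which is the stated condition.

It remains to exclude $|b|\ge1$. For $0<\alpha<1$ the function $\cosh(\alpha t)/\cosh t$ is positive definite, since its Fourier transform is

$$\frac{2\pi\cos(\pi\alpha/2)\cosh(\pi\omega/2)}{\cosh\pi\omega+\cos\pi\alpha}>0 .$$

Positive definiteness at $b$ would therefore imply it at $\alpha b$. Choosing $\sin\frac\pi{2s}<\alpha|b|<1$ gives a contradiction. □

### B.3. Positivity with Gaussian Kernels

*Proof of Theorem 3.3.* Steps (a) and (b) prove the lower bound, and steps (c) to (e) the upper bound. For $z\in\mathbb C^d$ we write $z^2=\sum_jz_j^2$.

**(a) Gaussian test functions.** For $B>C_0/2$ define

$$r_B(z)=(B/\pi)^{d/2}\int r(x)e^{-B(x-z)^2}dx .$$

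By (3) and the Cauchy–Schwarz inequality, $r_B(z)$ is entire in $z$ and continuous in $B$. As $B\to\infty$, we have $r_B\to r$ in $L^1_{loc}(\mathbb R^d)$.

Fix $z=x_0+iy$ and $0<t<1/C_0$, and put

$$w(x)=\exp\Big(-\frac{|x-x_0|^2}{2t}+i\xi\cdot(x-x_0)\Big),\qquad\xi=-\frac{2t+\sigma^2}{t\sigma^2}\,y .$$

Then $\int|w|^2/p$ is finite and does not depend on $\sigma$. The operator $\mathbf K$ is convolution with $N(0,\sigma^2I)$, so $\mathbf Kw$ is a constant multiple of $\exp\big(-(x-x_0-it\xi)^2/(2(t+\sigma^2))\big)$. Completing the square shows that $(\mathbf Kw)\bar w$ is a constant multiple of $e^{-B(x-z)^2}$, where

$$B=\frac1{2t}+\frac1{2(t+\sigma^2)} .$$

Hence $\int r\,(\mathbf Kw)\bar w=r_B(z)\langle\mathbf Kw,w\rangle$. Since $|\hat w|^2$ is proportional to the density of $N(\xi,I/(2t))$,

$$\langle\mathbf Kw,w\rangle=(\pi t)^{d/2}\Big(1+\frac{\sigma^2}{2t}\Big)^{-d/2}\exp\Big(-\frac{2|y|^2}{\sigma^2}-\frac{|y|^2}t\Big).$$

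Theorem 2.1 and (5) now give, with a constant $c(t,z)>0$,

$$\mathcal E_+\ge c(t,z)\Big(1+\frac{\sigma^2}{2t}\Big)^{-d/2}\big(\operatorname{Re}r_B(z)\big)_-^2\;e^{-2|y|^2/\sigma^2}. \tag{7}$$

Suppose that $\mathcal E_+=0$ for some $\sigma$. Then $\operatorname{Re}r_B\ge0$ on $\mathbb C^d$ for all large $B$. By Liouville's theorem these $r_B$ are constant, and so is $r$. This is excluded, so $\mathcal E_+>0$.

**(b) The lower exponent.** Let $\rho>\rho(r)$. We claim that $\operatorname{Re}r_{B_0}(z)<0$ for some $B_0>C_0$ and some $z\in\Omega_\rho$.

If not, the functions $(r_B-1)/(r_B+1)$ with $B>C_0$ are bounded by one on $\Omega_\rho$. By Montel's theorem they converge, along a sequence $B\to\infty$, to a holomorphic $\varphi$ with $|\varphi|\le1$. This limit equals $(r-1)/(r+1)$ almost everywhere on $\mathbb R^d$. It is not identically one, so it omits the value one by the maximum principle. Then $(1+\varphi)/(1-\varphi)$ extends $r$ to $\Omega_\rho$ with non-negative real part, which contradicts $\rho>\rho(r)$.

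Use this $z$ and $t=1/B_0$ in (7). As $\sigma\to0$ we have $B\to B_0$, so $\liminf\sigma^2\log\mathcal E_+\ge-2\rho^2$. Letting $\rho\downarrow\rho(r)$ proves the lower bound.

If $\rho(r)=0$ the proof is complete, because $\mathbf F=0$ has risk $O(\sigma^{-d})$. From now on, fix $0<\rho_1<\rho_2<\rho_3<\rho(r)$.

**(c) A bound on the argument.** The real part of the extension of $r$ is harmonic, non-negative and not identically zero. It is therefore strictly positive, and $\ell=\log r$ is holomorphic with $|\operatorname{Im}\ell|<\pi/2$.

Let $x\in\mathbb R^d$ and let $e$ be a real unit vector. The function $\zeta\mapsto\operatorname{Im}\ell(x+\zeta e)$ is bounded and harmonic on the strip $0\le\operatorname{Im}\zeta\le\rho_3$, and vanishes on the real line. The maximum principle for bounded harmonic functions on a strip gives

$$|\operatorname{Im}\ell(x+iy)|\le\frac{\pi|y|}{2\rho_3}\qquad(|y|\le\rho_3). \tag{8}$$

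By the Cauchy–Riemann equations, $|\nabla\ell|\le\pi/(2\rho_3)$ on $\mathbb R^d$. This holds for every $\rho_3<\rho(r)$ and $r$ is not constant, so $\rho(r)<\infty$.

**(d) Clipping.** We replace $r$ by a bounded holomorphic function whose real part stays away from zero. Choose $W$ so large that

$$\vartheta:=\frac{\pi\rho_2}{2\rho_3}\,e^{\pi^2/(8W^2)}<\frac\pi2 .$$

With $L=\sigma^{-3/2}$, define the entire functions

$$\psi(\zeta)=\frac1{\sqrt{2\pi}\,W}\int_{-L}^Le^{-(\zeta-t)^2/(2W^2)}dt,\qquad\Phi(\zeta)=\int_0^\zeta\psi .$$

For real $\alpha$ and $\beta$ we have $0\le\psi(\alpha)\le1$, $|\Phi(\alpha)|\le L$ and $|\psi(\alpha+i\beta)|\le e^{\beta^2/(2W^2)}$. Put $q=e^{\Phi(\ell)}$. By (8), $|\Phi(\ell)-\Phi(\operatorname{Re}\ell)|\le\vartheta$ on $\Omega_{\rho_2}$. On that tube, therefore,

$$\operatorname{Re}q\ge q_{\min}:=e^{-L-2}\cos\vartheta,\qquad|q|\le q_{\max}:=e^{L+2}.$$

On $\mathbb R^d$ the function $q$ is real and lies between $1$ and $r$. We bound $|q-r|$ on two regions.

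Where $|\ell|\le L/2$, the Gaussian tail bound gives $|\Phi(\ell)-\ell|\le Le^{-L^2/(8W^2)}$. Hence $|q-r|\le Le^{L/2-L^2/(8W^2)}$ there.

Where $|\ell|>L/2$, the Lipschitz bound on $\ell$ gives $|x|\ge cL$ for small $\sigma$, and $|q-r|\le e^{|\ell|}\le Ce^{C|x|}$.

Together with (3), these bounds yield

$$\|q-r\|_{L^2(\mathbb P)}\le Ce^{-cL^2}=Ce^{-c/\sigma^3}. \tag{9}$$

**(e) A positive approximation.** Let $\mu=N(0,\sigma^2I/4)$, and equip $\Omega=\Omega_{\rho_2}$ with the measure $dx\,\mu(dy)$. Put

$$\theta(\xi)=a_\sigma(\xi)^2\int_{|y|<\rho_2}e^{-2\xi\cdot y}\mu(dy).$$

This is the probability that $N(-\sigma^2\xi/2,\sigma^2I/4)$ assigns to the ball $|y|<\rho_2$.

Let $\chi$ be the indicator of $|\xi|\le2\rho_1/\sigma^2$. On its support $\theta\ge1-\delta$, where

$$\delta=\mu\{|y|\ge\rho_2-\rho_1\}\le Ce^{-c/\sigma^2}.$$

The function $\theta/a_\sigma^2$ is radial and convex, and hence increasing in $|\xi|$. Off the support of $\chi$ we thus have

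$$a_\sigma\le e^{-\rho_1^2/\sigma^2},\qquad\theta/a_\sigma^2\ge(1-\delta)e^{2\rho_1^2/\sigma^2}. \tag{10}$$

We use $\theta$ and $\chi$ also for the corresponding Fourier multipliers.

We need the Paley–Wiener theorem for tubes (Stein & Weiss, 1971, Ch. III, Thm. 2.3). It states that if $h$ is holomorphic on $\Omega$ and $\sup_{|y|<\rho_2}\|h(\cdot+iy)\|<\infty$, then $h(\cdot+iy)$ has Fourier transform $e^{-\xi\cdot y}\hat h(\xi)$. With the unitary transform, this gives

$$\|h\|_{L^2(\Omega)}^2=\int|\hat h|^2\,\theta/a_\sigma^2. \tag{11}$$

For $v\in L^2(\mathbb R^d)$, let $\mathbf Jv$ be the restriction to $\Omega$ of the entire extension of $\mathbf Dv$. By (11), $\mathbf J^*\mathbf J=\theta$, so $\mathbf J$ is a contraction. By polarisation, $\mathbf J^*h$ has Fourier transform $\theta\hat h/a_\sigma$ for every $h$ as above. Define

$$\mathbf A=\theta^{-1}\chi\,\mathbf J^*q\,\mathbf J\chi .$$

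The function $h=q\,\mathbf J\chi v$ satisfies the Paley–Wiener hypothesis, since $q$ is bounded. It follows that $\mathbf{DA}v=\chi h$ on $\mathbb R^d$. In particular, $\mathbf A$ maps real functions to real functions.

To see that $\mathbf A$ is positive, write $\theta^{-1}=1+(\theta^{-1}-1)$. This gives

$$\operatorname{Re}\langle\mathbf Av,v\rangle\ge\Big(q_{\min}(1-\delta)-\frac{q_{\max}\,\delta}{1-\delta}\Big)\|\chi v\|^2 .$$

The bracket is positive for small $\sigma$, because $q_{\max}/q_{\min}=e^{O(\sigma^{-3/2})}$ while $\delta\le Ce^{-c/\sigma^2}$.

The error of $\mathbf A$ is

$$q\,\mathbf Dv-\mathbf{DA}v=(1-\chi)h+q\,\mathbf D(1-\chi)v .$$

We have $\|h\|_{L^2(\Omega)}\le q_{\max}\|v\|$. By (10) and (11), the right side has norm at most $3q_{\max}e^{-\rho_1^2/\sigma^2}\|v\|$ for small $\sigma$. Combining this with (4), (6) and (9) gives

$$\mathcal E_+^{1/2}\le C\exp\big(\sigma^{-3/2}-\rho_1^2/\sigma^2\big)+C\sigma^{-d/2}e^{-c/\sigma^3}.$$

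Thus $\limsup\sigma^2\log\mathcal E_+\le-2\rho_1^2$. Letting $\rho_1\uparrow\rho(r)$ completes the proof. □
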